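\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Thm}[Prop]{Theorem}
\newtheorem{Lem}[Prop]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Prop]{Definition}
\newtheorem{Rem}[Prop]{Remark}
\newtheorem{Ex}[Prop]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tM}{\widetilde M}
\newcommand{\bz}{\mathbf z}
\newcommand{\bb}{\mathbf b}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}

\begin{document}
\begin{frontmatter}

\title{Funnel control of fully actuated mechanical systems with three-dimensional Navier--Stokes internal dynamics}
\author{Claude}
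\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a fully actuated mechanical system which moves the smooth boundary of a bounded three-dimensional region filled with a Navier--Stokes fluid. The position funnel is assumed to stay away from collisions. We prove that the standard funnel controller for relative degree two is feasible for every positive viscosity and all finite-energy initial data with errors inside the funnels. Global Leray--Hopf solutions exist, and along each of them the input is bounded and the errors keep a uniform distance from the funnel boundaries. These internal dynamics are in general not bounded-input, bounded-output stable. The substitute is a regularity theorem: along every finite-energy weak solution with square integrable load, the acceleration of the mechanical system is locally square integrable after the initial time. For a steeper gain we also bound the input on finite time intervals, uniformly as the viscosity tends to zero.
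\end{abstract}

\begin{keyword}
Adaptive control, funnel control, Navier--Stokes equations, fluid--structure interaction, BIBO stability.
\end{keyword}
\end{frontmatter}

\section{Introduction}

We consider the problem of steering a mechanical system along a reference trajectory, within prescribed error bounds, while it interacts with a viscous incompressible fluid. The fluid is neither measured nor directly actuated. It constitutes the internal dynamics of the system, and it acts on the mechanical part through the stress at the boundary.

The funnel controller goes back to Ilchmann, Ryan and Sangwin~\cite{IRS02}; see~\cite{BIRs} for a survey. It uses no model of the plant and raises its gain whenever the error approaches a prescribed bound. Berger, L\^e and Reis~\cite{BLR18} treated arbitrary relative degree. They require that the internal dynamics are given by a causal, locally Lipschitz operator which is \emph{bounded-input, bounded-output (BIBO)} stable.

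Berger, Puche and Schwenninger~\cite{BPS20} asked which partial differential equations (PDEs) are allowed as internal dynamics. Motivated by a linearized water tank~\cite{BPS22}, they treated BIBO stable, regular well-posed linear systems, and they proposed nonlinear PDEs with unbounded observation as a next step. That step was taken in~\cite{HHSW} for semilinear equations, mainly under global Lipschitz and small-gain conditions. Particular nonlinear models are studied in~\cite{BBPR21,BGMR}. A second line of work uses passivity of linear systems~\cite{PRS21,GHPR}. Within it, Hastir and Reis~\cite{HR1} recently achieved position tracking by adding a gain supervisor to the controller, and in~\cite{HR2} they admit a bounded, globally Lipschitz nonlinearity. For a ball in a Navier--Stokes fluid, set-point stabilization by a force on the ball is proved in~\cite{TTW15} for small initial velocities. Trajectory tracking by model-based control on the outer boundary is known for planar perfect fluids~\cite{GKS} and at low Reynolds number~\cite{Kol}.

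The three-dimensional Navier--Stokes equations with large data are outside all of these results. One has to work with weak solutions, for which neither uniqueness nor smoothness is available, so there is no solution operator to start from. The hydrodynamic force involves boundary values of the pressure and of the velocity gradient, which are not defined on the energy space. Moreover, BIBO stability is false in general.

In the present paper we show that the controller of~\cite{BLR18} nevertheless works without modification. We assume that the mechanical system is fully actuated, that the fluid domain is bounded and smooth, and that the position funnel excludes collisions. There is no restriction on the Reynolds number or the initial energy. The result is stated in Section~\ref{Sec:FC}. To our knowledge it is the first feasibility theorem for funnel control with Navier--Stokes internal dynamics.

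The main ingredient is proved in Section~\ref{Sec:est}: the acceleration of the mechanical system is locally square integrable along \emph{every} finite-energy weak solution. Integrability of the acceleration of a rigid body is obtained in~\cite{MNR} under an additional Prodi--Serrin condition. Maximal regularity on a fixed domain~\cite{GS91} gives a force in $L^s$ for $s<2$, and such a bound is insufficient for funnel control, see Remark~\ref{Rem:sharp}. Section~\ref{Sec:proof} contains the proof of feasibility, Section~\ref{Sec:BIBO} shows that BIBO stability fails, and Section~\ref{Sec:concl} concludes.

Several tools are classical. We use Hopf's extension of boundary data~\cite{Hopf41}, solenoidal boundary layer correctors in the spirit of Kato~\cite{Kato84}, and the change of variables of Inoue and Wakimoto~\cite{IW77}. Kirchhoff potentials serve as test functions, as they do in~\cite{GS12} to bound the acceleration of a body in a planar perfect fluid.

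\subsection{Nomenclature and basic concepts}

We write $\R_{\ge0}=[0,\infty)$, $|\cdot|$ for Euclidean norms, and $L^p$, $W^{k,p}$, $H^1$, $H^1_0$ for the usual function spaces. Smooth means $C^\infty$, up to the boundary if there is one. The letters $C,c$ denote positive constants which may change from line to line.

Let $\Omega\subset\R^3$ be a bounded smooth domain. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $Dv=\frac12(\nabla v+\nabla v^\top)$. The closures of the compactly supported smooth solenoidal fields in $L^2$ and in $H^1$ are $L^2_{\rm sol}(\Omega)$ and $H^1_{0,\rm sol}(\Omega)$. The orthogonal projection onto $L^2_{\rm sol}(\Omega)$ is $\PP$. We set $\rho(x)=\operatorname{dist}(x,\partial\Omega)$ and $N=\nabla\rho$, so that $N$ is the inner unit normal on $\partial\Omega$. Recall Korn's identity and the inequalities of Poincar\'e and Hardy, see e.g.~\cite{Gal11}:
\begin{equation}\label{eq:Hardy}
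2\|Dz\|^2=\|\nabla z\|^2,\qquad \|z\|+\|z/\rho\|\le C\|\nabla z\|,\qquad z\in H^1_{0,\rm sol}(\Omega).
\end{equation}

For $\gamma\in L^2(\R)$ let $\gamma^*(s)=\sup_{\tau>0}\tau^{-1}\int_s^{s+\tau}|\gamma|$ be the Hardy--Littlewood maximal function. For every nonincreasing integrable $\kappa:(0,\infty)\to\R_{\ge0}$ we have, see~\cite[Sec.~2.1]{Gra14},
\begin{equation}\label{eq:HL}
\int_0^\infty\kappa(\sigma)|\gamma(s+\sigma)|\dd\sigma\le\|\kappa\|_{L^1}\gamma^*(s),\qquad \|\gamma^*\|_{L^2}\le C\|\gamma\|_{L^2}.
\end{equation}

\subsection{System class}\label{Ssec:class}

The output $y(t)$ is the configuration of the mechanical system and lies in an open set $Q\subseteq\R^m$. In configuration $q$ the fluid occupies a domain $\Omega_q$. Some coordinates may be angles. In that case $Q$ and all data are periodic in these coordinates, and compactness of subsets of $Q$ is understood modulo the periods. The system reads
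\begin{equation}\label{eq:sys}
\begin{aligned}
M(y)\ddot y&=w+\int_{\partial\Omega_y}a^\top(2\nu Dv-\mathfrak p I)N\dd S,\\
w&=f(d,y,\dot y)+\Gamma(d,y,\dot y)u,\\
\partial_tv+(v\cdot\nabla)v&=\nu\Delta v-\nabla\mathfrak p+g,\quad \dive v=0\quad\text{in }\Omega_{y(t)},\\
v&=a\dot y\quad\text{on }\partial\Omega_{y(t)},\\
(y,\dot y,v)(0)&=(y^0,y^1,v^0).
\end{aligned}
\end{equation}
Here $u(t)\in\R^m$ is the input, $v$ and $\mathfrak p$ are the velocity and pressure of the fluid, and $\nu>0$ is the viscosity. We call $w$ the \emph{load}. The matrix field $a$ is evaluated at $(y(t),x)$. We assume:
\begin{itemize}
\item[(S1)] Each $\Omega_q\subset\R^3$ is a bounded, connected, smooth domain. There are a compact surface $\Sigma$ without boundary, possibly disconnected, and a smooth map $X:Q\times\Sigma\to\R^3$ such that $X(q,\cdot)$ is an embedding with image $\partial\Omega_q$.
\item[(S2)] There is a smooth $Z:Q\times\R^3\to\R^{3\times m}$ such that $a=\curl Z$, taken columnwise in $x$, satisfies $\partial_qX(q,\cdot)=a(q,X(q,\cdot))$.
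\item[(S3)] $M:Q\to\R^{m\times m}$ is smooth, symmetric and positive definite. The functions $f$ and $\Gamma$ are continuous on $\R^p\times Q\times\R^m$, with values in $\R^m$ and $\R^{m\times m}$. The disturbances satisfy $d\in L^\infty(\R_{\ge0};\R^p)$ and $g\in L^\infty(\R_{\ge0};L^2(\R^3;\R^3))$.
\end{itemize}
Condition (S2) makes the motion of the boundary compatible with incompressibility. It also yields local charts. Fix $q^0\in Q$ and cut off $Z$ outside a large ball. For $q$ near $q^0$, let $\chi_q$ be the time-one map of
\begin{equation}\label{eq:chart}
x'(s)=a\big(q^0+s(q-q^0),x(s)\big)(q-q^0).
\end{equation}
This is a volume-preserving diffeomorphism which depends smoothly on $q$. It maps $\partial\Omega_{q^0}$ onto $\partial\Omega_q$, and hence $\Omega_{q^0}$ onto $\Omega_q$.

Consequently, $\cO=\{(q,x)\mid q\in Q,\ x\in\overline{\Omega_q}\}$ is a smooth manifold with boundary, $\rho(q,x)$ is smooth near $\partial\cO$, and the constant in~\eqref{eq:Hardy} is locally uniform in $q$. If $\xi$ is a smooth field on $\cO$, then so is $\PP\xi$, where $\PP$ acts on each $\Omega_q$. Indeed, $\xi-\PP\xi$ is the gradient of the solution of a Neumann problem, which in the chart has a fixed domain and smoothly parametrized coefficients and data.

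The Kirchhoff fields and the mass matrix including the added mass are
\[
K=a-\PP a,\qquad \tM(q)=M(q)+\int_{\Omega_q}K^\top K\dd x .
\]
Our last assumption is the following.
\begin{itemize}
\item[(S4)] The symmetric parts of $\Gamma$ and of $\tM^{-1}\Gamma$ are everywhere positive definite.
\end{itemize}
It holds automatically if the inputs are the generalized forces, that is, if $\Gamma=I$. Finally, we set
\[
\begin{aligned}
H_q&=\{(\eta,v)\in\R^m\times L^2(\Omega_q;\R^3)\mid v-a\eta\in L^2_{\rm sol}(\Omega_q)\},\\
V_q&=\{(\eta,v)\in H_q\mid v-a\eta\in H^1_{0,\rm sol}(\Omega_q)\}.
\end{aligned}
\]
For $(\eta,v)\in H_q$ we have the orthogonal decomposition $v=K\eta+\PP v$.

\subsection{Control objective}

Let $y_{\rm ref}\in C^1(\R_{\ge0};\R^m)$ with $\dot y_{\rm ref}\in W^{1,\infty}(\R_{\ge0};\R^m)$, and let $\varphi_0$ belong to
\[
\Phi=\{\varphi\in W^{1,\infty}(\R_{\ge0};\R)\mid \inf\varphi>0\}.
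\]
We seek a feedback which uses only $t$, the error $e=y-y_{\rm ref}$ and $\dot e$, and which ensures $\varphi_0(t)|e(t)|<1$ for all $t\ge0$. The input and the kinetic energy should stay bounded. We require that the funnel keeps away from collisions, in the sense that for some compact $Q_0\subseteq Q$
\begin{equation}\label{eq:tube}
\{q\in\R^m\mid \varphi_0(t)|q-y_{\rm ref}(t)|\le1\}\subseteq Q_0\quad\text{for all }t\ge0 .
\end{equation}

\section{Funnel control}\label{Sec:FC}

For $\varphi_0,\varphi_1\in\Phi$ and $\alpha\ge1$ we use the controller
\begin{equation}\label{eq:fc}
\boxed{\begin{aligned}
u&=-k_1e_1,\\
e_0&=y-y_{\rm ref},& k_0&=(1-\varphi_0^2|e_0|^2)^{-1},\\
e_1&=\dot e_0+k_0e_0,\quad& k_1&=(1-\varphi_1^2|e_1|^2)^{-\alpha}.
\end{aligned}}
\end{equation}
The main case is $\alpha=1$, which is the controller of~\cite{BLR18,BPS20} for relative degree two.

We now specify the solution concept. A \emph{pair} $\Xi=(\eta,\xi)$ consists of smooth maps $\eta:Q\to\R^m$ and $\xi:\cO\to\R^3$. It is a \emph{test pair} if $\Xi(q)\in V_q$ for all $q$. Since we may multiply by a cut-off function of $q$, pairs only need to be defined near the configurations under consideration. Along a trajectory, functions of $q$ are evaluated at $y(t)$, and integrals in $x$ extend over $\Omega_{y(t)}$. We define the momentum and the energy
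\[
P_\Xi(t)=M\dot y\cdot\eta+\int v\cdot\xi\dd x,\qquad \cE(t)=\tfrac12M\dot y\cdot\dot y+\tfrac12\|v\|^2 .
\]

\begin{Def}\label{Def:sol}
Let $I$ be an interval with minimum $t_0$ and let $w\in L^2_{\rm loc}(I;\R^m)$. We call $(y,v)$ a \emph{weak solution with load $w$} if the following holds.
\begin{itemize}
\item[a)] $y\in C^1(I;Q)$, and $v$, extended by zero, is weakly continuous with values in $L^2(\R^3;\R^3)$. Moreover, $(\dot y(t),v(t))$ lies in $H_{y(t)}$ for all $t$ and in $V_{y(t)}$ for almost all $t$, and $\|\nabla v\|\in L^2_{\rm loc}(I)$.
\item[b)] For every test pair $\Psi=(\eta,\psi)$, the function $P_\Psi$ is locally absolutely continuous and
\begin{multline}\label{eq:weak}
\dot P_\Psi=w\cdot\eta+\dot y\cdot\partial_q(M\eta)[\dot y]\\
+\int\big(v\cdot\partial_q\psi[\dot y]+v\cdot(v\cdot\nabla)\psi-2\nu Dv:D\psi+g\cdot\psi\big)\dd x .
\end{multline}
\end{itemize}
It is a \emph{Leray--Hopf solution} if, for $s=t_0$ and almost all $s\in I$, and for all $t\in I$ with $t\ge s$,
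\begin{equation}\label{eq:energy}
\cE(t)+2\nu\int_s^t\|Dv\|^2\le\cE(s)+\int_s^t\Big(w\cdot\dot y+\tfrac12\dot y\cdot\partial_qM[\dot y]\dot y+\int g\cdot v\dd x\Big).
\end{equation}
A \emph{solution of the closed loop}~\eqref{eq:sys},~\eqref{eq:fc} is a Leray--Hopf solution on some $[0,\omega)$ which has the given initial data, satisfies $\varphi_i|e_i|<1$ for $i=0,1$, and has the load $w=f+\Gamma u$ with $u$ from~\eqref{eq:fc}. It is \emph{maximal} if it cannot be extended to a longer interval.
\end{Def}

Equation~\eqref{eq:weak} results from testing the fluid equation with $\psi$ and the mechanical equation with $\eta$; the boundary stresses cancel. It is the usual weak formulation, cf.~\cite{MNR}, with test functions that depend on time through $y$. We can now state the main result.

\begin{Thm}\label{Thm:main}
Consider a system~\eqref{eq:sys} with {\rm(S1)--(S4)} and $\nu>0$. Let $\alpha\ge1$, $\varphi_0,\varphi_1\in\Phi$ and $\dot y_{\rm ref}\in W^{1,\infty}(\R_{\ge0};\R^m)$, and assume~\eqref{eq:tube}. Let $y^0\in Q$ and $(y^1,v^0)\in H_{y^0}$ satisfy $\varphi_i(0)|e_i(0)|<1$ for $i=0,1$. Then the closed loop has a solution, and every solution has a maximal extension. There are $C,\varepsilon>0$ such that every maximal solution has the following properties.
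\begin{enumerate}
\item[\rm(i)] It is global, that is, $\omega=\infty$.
\item[\rm(ii)] $|u(t)|+k_0(t)+k_1(t)+|\dot y(t)|+\|v(t)\|\le C$ for all $t\ge0$.
\item[\rm(iii)] $|e_i(t)|\le\varphi_i(t)^{-1}-\varepsilon$ for all $t\ge0$ and $i=0,1$.
\end{enumerate}
If $\alpha>3$, then there is also a constant $C_0$, independent of $\nu\in(0,1]$, such that
\begin{enumerate}
\item[\rm(iv)] $|u(t)|+k_1(t)\le C_0\exp(C_0t)$ for all $t\ge0$ and every maximal solution.
\end{enumerate}
\end{Thm}

\begin{Rem}\
\begin{enumerate}
\item Uniqueness is not asserted. The constants in (ii) and (iii) depend on the data, including $\nu$, but they are the same for all solutions.
\item If $Q=\R^m$ and all coordinates are angles, one may track a velocity $\zeta\in W^{1,\infty}(\R_{\ge0};\R^m)$ instead. Then $e_0$ and $k_0$ are omitted and $e_1=\dot y-\zeta$, which gives a funnel controller for relative degree one. The theorem holds with the same proof, because the conclusion of its Step~1 is then immediate.
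\end{enumerate}
\end{Rem}

\begin{Ex}\label{Ex:rigid}
Consider finitely many smooth rigid bodies in a smooth bounded container, which may itself move rigidly. Suppose that the positions and orientations depend smoothly on $q\in Q$, that there is no contact for $q\in Q$, and that the fluid region is connected. Then (S1) holds. A rigid velocity field has the form
\[
b_1+b_2\times x=\curl\big(\tfrac12b_1\times x-\tfrac12|x|^2b_2\big),\qquad b_1,b_2\in\R^3 .
\]
Joining these potentials by cut-off functions gives (S2). Thus Theorem~\ref{Thm:main} covers a fully actuated vehicle in a basin (in a chart for its attitude), immersed stirrers of any smooth shape, and a rigid body with a fluid-filled cavity. In the last case the attitude is again described in a chart.
\end{Ex}

\section{An estimate for the internal dynamics}\label{Sec:est}

In this section $(y,v)$ is a weak solution with load $w$ on $I=[t_0,t_1]$, where $t_1-t_0\le1$. Neither the controller nor the energy inequality is used. We assume that $y(t)\in Q_0$ and $|\dot y(t)|\le L$ on $I$, where $Q_0\subseteq Q$ is compact. Constants may depend on the geometry, $M$, $Q_0$, $L$, $\nu$ and the norm of $g$, but not on $I$, $w$ or the solution. All pairs in this section have the periodicity of the data.

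Put $z=v-a\dot y$ and $\cD\psi=\partial_q\psi[\dot y]+(a\dot y\cdot\nabla)\psi$. Since $z\in H^1_{0,\rm sol}$ for almost all $t$, an integration by parts turns~\eqref{eq:weak} into
\begin{multline}\label{eq:weak2}
\dot P_\Psi=w\cdot\eta+\dot y\cdot\partial_q(M\eta)[\dot y]\\
+\int\big(v\cdot\cD\psi+(g-(z\cdot\nabla)v)\cdot\psi-2\nu Dv:D\psi\big)\dd x .
\end{multline}
Fix $\rho_0>0$ such that $\rho$ is smooth on the collar $\{\rho\le2\rho_0\}$ for $q$ near $Q_0$. Differentiating $\rho(q,X(q,\cdot))=0$ and using (S2), we see that $\cD\rho=0$ on the boundary. Hence
\begin{equation}\label{eq:Drho}
|\cD\rho|\le C\rho\quad\text{on the collar.}
\end{equation}

We first associate a family of test pairs with an arbitrary pair $\Xi=(\eta,\xi)$. Define
\[
\tilde\eta=\tM^{-1}\Big(M\eta+\int_{\Omega_q}K^\top\xi\dd x\Big),\qquad \tilde\xi=K\tilde\eta+\PP\xi .
\]
The decomposition $v=K\dot y+\PP v$ shows that $P_{(\tilde\eta,\tilde\xi)}=P_\Xi$. The field $\tilde\xi$ is solenoidal, and
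\[
b=a\tilde\eta-\tilde\xi=\PP(a\tilde\eta-\xi)
\]
is tangential on the boundary. Let $\lambda_0$ be a smooth function which equals one near zero and vanishes on $[\rho_0,\infty)$. Put $B=\lambda_0(\rho)\,b\times N$. Then $N\times B=b$ on the boundary.

For $\sigma>0$ and $r\ge0$ define
\[
G(\sigma,r)=\int_r^\infty\operatorname{erfc}\Big(\frac{r'}{2\sqrt{\nu\sigma}}\Big)\dd r',\qquad \operatorname{erfc}(s)=\frac2{\sqrt\pi}\int_s^\infty \exp(-\tau^2)\dd\tau .
\]
Then $G_\sigma=\nu G_{rr}$, and
\begin{equation}\label{eq:G}
G(\sigma,0)=2\sqrt{\nu\sigma/\pi},\qquad G_r(\sigma,0)=-1,\qquad G_{rr}(\sigma,0)=(\pi\nu\sigma)^{-1/2}.
\end{equation}
Unless stated otherwise, $G$ and its derivatives are evaluated at $(\sigma,\rho)$. Set
\begin{equation}\label{eq:layer}
\begin{aligned}
\ell^\sigma&=-\curl(GB)=-G_r\,N\times B-G\curl B,\\
\beta^\sigma&=\ell^\sigma+G(\sigma,0)\curl B .
\end{aligned}
\end{equation}
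The field $\beta^\sigma$ is solenoidal and equals $b$ on the boundary. Therefore $\Psi^\sigma=(\tilde\eta,\tilde\xi+\beta^\sigma)$ is a test pair, and
\begin{equation}\label{eq:P}
P(\sigma,t):=P_{\Psi^\sigma}(t)=P_\Xi(t)+\int v\cdot\beta^\sigma\dd x .
\end{equation}
Note that $\beta^\sigma$ depends on $\sigma$ and $\nu$ only through $\delta=\sqrt{\nu\sigma}$. For $\delta\le1$ we read off from~\eqref{eq:layer} that, with $C$ independent of $\nu$,
\begin{equation}\label{eq:beta}
\|\beta^\sigma\|\le C\delta^{1/2},\qquad \|\nabla\beta^\sigma\|\le C\delta^{-1/2},\qquad |\nabla\beta^\sigma|+|\partial_q\beta^\sigma|\le C\delta^{-1}.
\end{equation}
The velocity of the mechanical system is itself a momentum. For $\eta_*\in\R^m$,
\begin{equation}\label{eq:Xi0}
\Xi=(M^{-1}\eta_*,0)\quad\text{gives}\quad P_\Xi=\dot y\cdot\eta_*\quad\text{and}\quad\tilde\eta=\tM^{-1}\eta_* .
\end{equation}

A single value of $\sigma$ already yields a rough estimate.

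\begin{Lem}\label{Lem:Hoelder}
For $s\le t$ in $I$ let $\Lambda(s,t)=1+\sup_{[s,t]}\|v\|^2+\nu\int_s^t\|\nabla v\|^2$. Then, with $C$ independent of $\nu$,
\[
\Big|\dot y(t)-\dot y(s)-\int_s^t\tM^{-1}w\Big|\le C(1+\sqrt\nu)\,\Lambda(s,t)\,(t-s)^{1/4}.
\]
\end{Lem}

\begin{proof}
Take $\Xi$ from~\eqref{eq:Xi0} with $|\eta_*|=1$, and integrate~\eqref{eq:weak} for $\Psi^\sigma$ over $[s,t]$. By~\eqref{eq:P},~\eqref{eq:beta} and the Cauchy--Schwarz inequality, the left-hand side of the claim is at most
\[
C\big(\delta^{1/2}+\delta^{-1}(t-s)+\delta^{-1/2}\sqrt{\nu(t-s)}\big)\Lambda(s,t).
\]
Choose $\sigma$ such that $\delta=(t-s)^{1/2}$.
\end{proof}

To gain a full derivative we let $\sigma$ vary with time. This requires the next lemma. We call $\Theta\in C^1(\R_{\ge0};\R)$ a \emph{profile} if $\Theta(s)$ and $(1+s)^3\Theta'(s)$ are bounded. In particular, constants are profiles.

\begin{Lem}\label{Lem:trace}
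Let $\Theta$ be a profile, $j\in\{0,1\}$ and $R\in L^2(I;L^1(\R^3))$, and let $\varrho:I\times\R^3\to(0,\infty)$ be measurable. Then
\[
h(t)=\int_{t_0}^t\int_{\R^3}(t-s)^{j/2}\,\Theta\Big(\frac{\varrho(s,x)}{\sqrt{t-s}}\Big)R(s,x)\dd x\dd s
\]
belongs to $W^{1,2}(I)$, and $\|\dot h\|_{L^2(I)}\le C\|R\|_{L^2(I;L^1)}$, where $C$ depends only on $\Theta$.
\end{Lem}

\begin{proof}
For $r>0$ let $\kappa_r(\sigma)=\sigma^{j/2}\Theta(r/\sqrt\sigma)$, $0<\sigma\le1$. The limit $\kappa_r(0+)$ exists and is bounded uniformly in $r$. Furthermore,
\[
|\kappa_r'(\sigma)|\le Cr(\sqrt\sigma+r)^{-3}\ \text{ if }j=0,\qquad |\kappa_r'(\sigma)|\le C\sigma^{-1/2}\ \text{ if }j=1 .
\]
Both majorants are nonincreasing in $\sigma$, and their integrals over $(0,1)$ are bounded uniformly in $r$. Let $\gamma\in L^2(I)$, extended by zero. Integrating first in $t$ and using~\eqref{eq:HL}, we obtain
\begin{multline*}
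\int_I|\gamma(t)|\int_{t_0}^t\int_{\R^3}|\kappa'_{\varrho(s,x)}(t-s)|\,|R(s,x)|\dd x\dd s\dd t\\
\le C\int_I\gamma^*(s)\|R(s)\|_{L^1}\dd s\le C\|\gamma\|_{L^2}\|R\|_{L^2(I;L^1)} .
\end{multline*}
By duality, the function
\[
t\mapsto\int_{\R^3}\kappa_{\varrho(t,x)}(0+)R(t,x)\dd x+\int_{t_0}^t\int_{\R^3}\kappa'_{\varrho(s,x)}(t-s)R(s,x)\dd x\dd s
\]
has $L^2$ norm at most $C\|R\|_{L^2(I;L^1)}$. By Fubini's theorem its integral over $[t_0,t]$ is $h(t)$.
\end{proof}

The following theorem takes the place of BIBO stability.

\begin{Thm}\label{Thm:force}
Assume {\rm(S1)--(S3)}. Let $(y,v)$ be a weak solution with load $w\in L^2(I;\R^m)$ on $I=[t_0,t_1]$, $t_1-t_0\le1$, with $y\in Q_0$ and $|\dot y|\le L$. Then $\dot y\in W^{1,2}_{\rm loc}((t_0,t_1];\R^m)$. With
\[
F=\ddot y-\tM(y)^{-1}w,\qquad \cR=(1+\|v\|)(1+\|\nabla v\|),
\]
we have, for all $\varepsilon>0$ and with $C$ independent of $\varepsilon$,
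\begin{equation}\label{eq:force}
\|(\cdot-t_0)F\|_{L^2(I)}\le C\big(\|\cR\|_{L^2(I)}+\varepsilon\|w\|_{L^2(I)}+\varepsilon^{-1}\|w\|_{L^1(I)}\big).
\end{equation}
\end{Thm}

\begin{proof}
Call a function of $(\sigma,t)\in(0,1]\times I$ \emph{regular} if it is a finite sum of terms
\[
\sigma^{j/2}\int\Theta(\rho/\sqrt\sigma)R(t,x)\dd x,\qquad j\in\{0,1\},\quad \|R(t)\|_{L^1}\le C\cR(t).
\]
Here the number of terms, the profiles $\Theta$ and the constant must not depend on $I$ or on the solution. A function of $t$ alone which is bounded by $C\cR(t)$ is regular. Each of $G$, $G_r$, $\rho G_{rr}$ and $G(\sigma,0)$ has the form $\sigma^{j/2}\Theta(\rho/\sqrt\sigma)$. In particular, the function $P$ in~\eqref{eq:P} is regular. We write $\equiv$ for equality up to a regular function.

\emph{Step 1}: We show that for every pair $\Xi$ there is a pair $\Xi'$, independent of the solution, such that $P$ satisfies the transport equation
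\begin{equation}\label{eq:transport}
(\partial_t-\partial_\sigma)P(\sigma,t)\equiv w\cdot\tilde\eta+\sigma^{-1/2}P_{\Xi'}(t).
\end{equation}
We compute $\partial_tP$ from~\eqref{eq:weak2} with $\psi=\tilde\xi+\beta^\sigma$. Since
\[
\|g-(z\cdot\nabla)v\|_{L^1(\Omega_y)}\le C+\|z\|\,\|\nabla v\|\le C\cR,
\]
the term which contains the convection is regular. The term with $\cD\psi$ is regular as well. Indeed, $\cD G=G_r\cD\rho$ and $\cD G_r=(\rho G_{rr})(\cD\rho/\rho)$, and $\cD\rho/\rho$ is bounded by~\eqref{eq:Drho}. The contributions of $\tilde\xi$ and of $G(\sigma,0)\curl B$ to the viscous term are also regular. Subtracting $\partial_\sigma P$ and using~\eqref{eq:G}, we arrive at
\[
(\partial_t-\partial_\sigma)P\equiv w\cdot\tilde\eta-\sqrt{\frac{\nu}{\pi\sigma}}\int v\cdot\curl B\dd x+\mathcal T(z)+\mathcal T(a\dot y),
\]
where
\[
\mathcal T(\xi)=-\int\big(2\nu D\xi:D\ell^\sigma+\xi\cdot\partial_\sigma\ell^\sigma\big)\dd x .
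\]
The field $z$ vanishes on the boundary and $\ell^\sigma=-\curl(GB)$. Two integrations by parts give
\[
\mathcal T(z)=\int z\cdot(\nu\Delta-\partial_\sigma)\ell^\sigma\dd x=-\int\curl z\cdot(\nu\Delta-\partial_\sigma)(GB)\dd x .
\]
Because $G_\sigma=\nu G_{rr}$ and $|N|=1$, the most singular terms cancel:
\[
(\nu\Delta-\partial_\sigma)(GB)=\nu G_r\big((\Delta\rho)B+2(N\cdot\nabla)B\big)+\nu G\Delta B .
\]
Thus $\mathcal T(z)$ is regular.

Next, by~\eqref{eq:layer} and $G_\sigma=\nu G_{rr}$,
\[
\mathcal T(a\dot y)=\dot y\cdot\sum_{i=0}^3\int A_i\,\partial_r^iG\dd x
\]
with smooth $\R^m$-valued functions $A_i(q,x)$ which are supported in $\{\rho\le\rho_0\}$ and do not depend on $\sigma$. For a smooth scalar function $A$ with such support, the divergence theorem yields
\[
\int A\,\partial_r^{i+1}G\dd x=-\partial_r^iG(\sigma,0)\int_{\partial\Omega_y}A\dd S-\int\dive(AN)\,\partial_r^iG\dd x .
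\]
We apply this until only $G$ and $G_r$ remain in the volume integrals. By~\eqref{eq:G} we obtain $\mathcal T(a\dot y)\equiv\sigma^{-1/2}\mu(y)\cdot\dot y$ for a smooth function $\mu$. Hence~\eqref{eq:transport} holds with
\[
\Xi'=\big(M^{-1}\mu,\,-\sqrt{\nu/\pi}\,\curl B\big).
\]

\emph{Step 2}: We integrate~\eqref{eq:transport} along characteristics. Let
\[
\vartheta(t)=t-t_0,\qquad (J\gamma)(t)=\int_{t_0}^t(t-s)^{-1/2}\gamma(s)\dd s .
\]
By weak continuity of $v$, the functions $P_\Xi$, $P$ and $\partial_\sigma P$ are continuous. The expression~\eqref{eq:weak2} for $\partial_tP$ is continuous in $\sigma$, and it has an integrable majorant in $t$ locally uniformly in $\sigma>0$. Therefore the chain rule applies to $s\mapsto\vartheta(s)P(t-s,s)$ on $[t_0,t)$. This function vanishes at $t_0$, and by~\eqref{eq:beta} it tends to $\vartheta(t)P_\Xi(t)$ as $s\to t$. Its derivative is the value of $P+\vartheta(\partial_t-\partial_\sigma)P$ at $(t-s,s)$. Now~\eqref{eq:transport} and Lemma~\ref{Lem:trace} give
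\begin{equation}\label{eq:Abel}
\vartheta P_\Xi=h_\Xi+J(\vartheta P_{\Xi'}),
\end{equation}
where $h_\Xi\in W^{1,2}(I)$, $h_\Xi(t_0)=0$ and
\begin{equation}\label{eq:hXi}
\|\dot h_\Xi-\vartheta\,w\cdot\tilde\eta\|_{L^2(I)}\le C\|\cR\|_{L^2(I)} .
\end{equation}

\emph{Step 3}: We apply~\eqref{eq:Abel} twice. Take $\Xi$ from~\eqref{eq:Xi0} and put $\Xi''=(\Xi')'$. Then
\[
\vartheta\,\dot y\cdot\eta_*=h_\Xi+Jh_{\Xi'}+J^2(\vartheta P_{\Xi''}).
\]
The operator $J$ is bounded on $L^2(I)$, and $(Jh)'=J\dot h$ for $h\in W^{1,2}(I)$ with $h(t_0)=0$. Moreover, $(J^2\gamma)(t)=\pi\int_{t_0}^t\gamma$. Hence $\vartheta\,\dot y\cdot\eta_*\in W^{1,2}(I)$ and
\[
(\vartheta\ddot y+\dot y)\cdot\eta_*=\dot h_\Xi+J\dot h_{\Xi'}+\pi\vartheta P_{\Xi''}.
\]
We have $|\dot y|+|P_{\Xi''}|\le C\cR$. Using~\eqref{eq:hXi} for $\Xi$ and $\Xi'$, and letting $\eta_*$ run through a basis, we get
\[
\|\vartheta F\|_{L^2(I)}\le C\big(\|\cR\|_{L^2(I)}+\|J(|w|)\|_{L^2(I)}\big).
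\]
Splitting the kernel of $J$ at $t-s=\varepsilon^2$ gives $\|J(|w|)\|_{L^2}\le2\varepsilon\|w\|_{L^2}+\varepsilon^{-1}\|w\|_{L^1}$. This proves~\eqref{eq:force}.
\end{proof}

\begin{Rem}\label{Rem:sharp}\
\begin{enumerate}
\item Theorem~\ref{Thm:force} gives a meaning to the boundary integral in~\eqref{eq:sys} for every weak solution: it is the function $M\ddot y-w\in L^2_{\rm loc}((t_0,t_1];\R^m)$. The term with $\sigma^{-1/2}$ in~\eqref{eq:transport} corresponds to the Basset history force.
\item For $\alpha=1$, integrability with a smaller exponent does not suffice. The function $e(t)=1-\sqrt{1-t}$ solves $\dot e=-e/(1-e^2)+F$ on $[0,1)$ with $|F(t)|\le2(1-t)^{-1/2}$. Thus $F\in L^s(0,1)$ for every $s<2$, and yet $e$ reaches the funnel boundary.
\end{enumerate}
\end{Rem}

\section{Feasibility of the controller}\label{Sec:proof}

We begin with local existence. The proof is the Galerkin method in the chart~\eqref{eq:chart}.

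\begin{Prop}\label{Prop:loc}
Assume {\rm(S1)--(S3)} and let $(y^1,v^0)\in H_{y^0}$. There exist $T_0,C>0$ with the following property. Let $0<T\le T_0$, and let $\hat w:[0,T]\times Q\times\R^m\to\R^m$ be a Carath\'eodory function with $|\hat w|\le1/T$. Then there is a Leray--Hopf solution on $[0,T]$ with initial data $(y^0,y^1,v^0)$ and load $w(t)=\hat w(t,y(t),\dot y(t))$. It satisfies $|\dot y|+\|v\|\le C$.
\end{Prop}

\begin{proof}
\emph{Step 1}: We construct approximate solutions. Let $U$ be a small closed ball around $q^0=y^0$ on which $\chi_q$ is defined. Put
\[
H=\R^m\times L^2_{\rm sol}(\Omega_{y^0}),\qquad V=\R^m\times H^1_{0,\rm sol}(\Omega_{y^0}),
\]
and
\[
S_q(\eta,z)=\big(\eta,\ a\eta+((\nabla\chi_q)z)\circ\chi_q^{-1}\big).
\]
Since $\chi_q$ preserves volume, $S_q$ is an isomorphism from $H$ onto $H_q$ and from $V$ onto $V_q$. Equip $H_q$ with the inner product $M\eta\cdot\eta'+\int v\cdot v'\dd x$. Then $\cG(q)=S_q^*S_q$ is a bounded operator on $H$ which is smooth in $q$ and uniformly positive on $U$.

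Let $H_n\subset V$ be the product of $\R^m$ with the span of the first $n$ Stokes eigenfunctions. These are smooth, and $\bigcup_nH_n$ is dense in $V$. We seek $y_n$ and $\bz_n(t)\in H_n$ such that $(\dot y_n,v_n)=S_{y_n}\bz_n$ satisfies~\eqref{eq:weak} for all test pairs $q\mapsto S_q\bb$ with $\bb\in H_n$. The initial values are $y^0$ and the orthogonal projection of $S_{y^0}^{-1}(y^1,v^0)$ onto $H_n$. The momentum of such a pair is $\langle\cG(y_n)\bz_n,\bb\rangle$. Thus we have a Carath\'eodory differential equation, and it has a local solution.

At time $t$ insert $\bb=\bz_n(t)$, and add $\langle\cG(y_n)\bz_n,\dot\bz_n\rangle$ to both sides. Omitting the index $n$, we obtain
\begin{multline*}
2\dot\cE=w\cdot\dot y+\dot y\cdot M\ddot y+\dot y\cdot\partial_qM[\dot y]\dot y\\
+\int v\cdot\big(\partial_tv+(v\cdot\nabla)v+g\big)\dd x-2\nu\|Dv\|^2 .
\end{multline*}
By Reynolds' transport theorem, $\int v\cdot(\partial_tv+(v\cdot\nabla)v)\dd x=\frac{\mathrm d}{\mathrm dt}\frac12\|v\|^2$. Hence~\eqref{eq:energy} holds with equality. In particular, $E=(1+\cE)^{1/2}$ satisfies $\dot E\le C|w|+CE^2$, while $\int_0^T|w|\le1$. So for small $T_0$, independent of $n$ and $\hat w$, the approximate solutions exist on $[0,T]$, stay in $U$ and have uniformly bounded energy. By~\eqref{eq:Hardy}, the sequence $(\bz_n)$ is also bounded in $L^2(0,T;V)$.

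\emph{Step 2}: We pass to the limit. For fixed $\bb\in H_k$, the derivatives of $\langle\cG(y_n)\bz_n,\bb\rangle$, $n\ge k$, are bounded in $L^2(0,T)$. By the Arzel\`a--Ascoli theorem there is a subsequence along which $y_n\to y$ uniformly and $\cG(y_n)\bz_n$ converges weakly in $H$, uniformly in $t$. Then $\bz_n\to\bz$ in the same sense, and in particular $\dot y_n\to\dot y$ uniformly. Moreover, $\bz_n\to\bz$ weakly in $L^2(0,T;V)$. As $V\subset H$ is compact, the convergence is strong in $L^2(0,T;H)$.

Put $(\dot y,v)=S_y\bz$. In the chart, the convective term in~\eqref{eq:weak2} is the product of a strongly and a weakly convergent factor. Hence~\eqref{eq:weak2} holds in the limit for the pairs $S_q\bb$ with $\bb\in\bigcup_kH_k$. Its right-hand side is bounded by $C(1+|w|+\|v\|_{H^1}^2)\|\bb\|_V$. Therefore $\cG(y)\bz\in W^{1,1}(0,T;V')$, and the identity extends to all $\bb\in V$. An arbitrary test pair has the form $S_q\bb(q)$ with a smooth map $\bb:U\to V$. For it,~\eqref{eq:weak2} follows from the product rule.

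Finally, along a further subsequence, $\bz_n(s)\to\bz(s)$ strongly in $H$ for $s=0$ and almost all $s$. Thus~\eqref{eq:energy} follows by weak lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
In Steps 1--4 we consider any solution of the closed loop on an interval $[0,\omega)$. The constants depend neither on this solution nor on $\omega$. Put
\[
\zeta=\dot y_{\rm ref}-k_0e_0,\qquad\theta=\varphi_1e_1=\varphi_1(\dot y-\zeta),
\]
so that $|\theta|<1$ and $k_1=(1-|\theta|^2)^{-\alpha}$.

\emph{Step 1}: We show that $y\in Q_0$ and that $k_0$, $\zeta$, $\dot\zeta$, $\dot y$ are bounded independently of $\nu$. The first claim is~\eqref{eq:tube}. The errors $e_0,e_1$ are bounded, and $\dot e_0=e_1-k_0e_0$. Since $k_0|\varphi_0e_0|^2=k_0-1$, we find
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}|\varphi_0e_0|^2\le C-k_0 .
\]
Hence $k_0\le\max\{k_0(0),C\}$. It follows that $\dot e_0$ and $\dot k_0$ are bounded, and so are $\zeta$, $\dot\zeta$ and $\dot y$.

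By compactness, $f$ and $\Gamma$ are bounded along the solution, and the symmetric parts of $\Gamma$ and $\tM^{-1}\Gamma$ are at least $cI$. As $k_1\le2^\alpha$ whenever $|\theta|^2\le\frac12$, we obtain
\begin{equation}\label{eq:w}
|w|\le Ck_1,\qquad w\cdot e_1\le C-ck_1 .
\end{equation}

\emph{Step 2}: We show that, for $0\le s\le t<\omega$ with $t-s\le1$,
\begin{equation}\label{eq:uloc}
\|v(t)\|^2+\int_s^t\big(\|\nabla v\|^2+k_1\big)\le C .
\end{equation}
Let $\hat a$ be a smooth matrix field with solenoidal columns which equals $a$ on the boundary. The components of $\hat P=M\dot y+\int\hat a^\top v\dd x$ are momenta of test pairs. Consider
\[
W=\cE-\zeta\cdot\hat P .
\]
We combine~\eqref{eq:energy} with~\eqref{eq:weak2}. The load enters only through $w\cdot(\dot y-\zeta)=w\cdot e_1$. By~\eqref{eq:Hardy} we have $\|\nabla v\|^2\le8\|Dv\|^2+C$. Let $\mathcal S$ be the set of initial times $s$ which are admitted in~\eqref{eq:energy}. For $s\in\mathcal S$ and $t\ge s$, Step~1 yields
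\begin{multline}\label{eq:W}
W(t)-W(s)+\int_s^t\Big(\frac\nu4\|\nabla v\|^2+ck_1\Big)\\
\le\int_s^t\Big(\hat C\big(1+\nu+\|v\|+\nu\|\nabla v\|\big)+\int((z\cdot\nabla)v)\cdot\hat a\zeta\dd x\Big).
\end{multline}
Here $\hat C$ depends on $\hat a$, but not otherwise on $\nu$.

We choose for $\hat a$ Hopf's extension. For $0<\varepsilon<\rho_0$ there is a smooth $\lambda_\varepsilon:\R_{\ge0}\to[0,1]$ which equals one near zero, vanishes on $[\varepsilon,\infty)$ and satisfies $|\lambda_\varepsilon'(r)|\le\varepsilon/r$. Such a function exists because $1/r$ is not integrable at zero. Then $\hat a=\curl(\lambda_\varepsilon(\rho)Z)$ satisfies $|\hat a|\le C\varepsilon/\rho$. By~\eqref{eq:Hardy}, the last integral in~\eqref{eq:W} is at most
\[
C\varepsilon\|z/\rho\|\,\|\nabla v\|\le C\varepsilon(1+\|\nabla v\|^2),
\]
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ such that $C\varepsilon\le\nu/8$. Since $\|v\|\le C(1+\|\nabla v\|)$, Young's inequality gives
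\begin{equation}\label{eq:W2}
W(t)-W(s)+c\int_s^t\big(\|\nabla v\|^2+k_1\big)\le C(t-s).
\end{equation}
We have $W\ge\frac14\|v\|^2-C$ everywhere and $W\le C(1+\|\nabla v\|^2)$ almost everywhere. Thus there is a constant $W_*\ge W(0)$ such that
\[
W(t)\le W(s)+c\int_s^t(W_*-W),\qquad s\in\mathcal S,\ t\ge s .
\]
Given $t$, let $s_*$ be the supremum of those $s\in\mathcal S\cap[0,t]$ for which $W(s)\le W_*$. Then $W>W_*$ almost everywhere on $(s_*,t)$. Letting $s$ tend to $s_*$ through such times, we get $W(t)\le W_*$. Together with~\eqref{eq:W2} this proves~\eqref{eq:uloc}.

\emph{Step 3}: We bound $k_1$ on an initial interval of fixed length. By Lemma~\ref{Lem:Hoelder} and Step~1, for $0\le t-s\le1$,
\begin{equation}\label{eq:theta}
\Big|\theta(t)-\theta(s)+\varphi_1(t)\int_s^t\frac{k_1}{\varphi_1}\tM^{-1}\Gamma\theta\Big|\le C(1+\sqrt\nu)\,\Lambda(s,t)\,(t-s)^{1/4},
\end{equation}
where $C$ is independent of $\nu$. By~\eqref{eq:uloc}, $\Lambda(s,t)$ is bounded. As long as $|\theta|\le\frac12(1+|\theta(0)|)$ and $t\le1$, the gain $k_1$ is bounded, and so $|\theta(t)-\theta(0)|\le Ct^{1/4}$. Hence there is $\tau\in(0,\frac13]$, the same for all solutions, such that $k_1\le C$ on $[0,3\tau]\cap[0,\omega)$.

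\emph{Step 4}: We bound $k_1$ on $[0,\omega)$. By Theorem~\ref{Thm:force}, $\theta$ is locally absolutely continuous on $(0,\omega)$ and
\[
|\dot\theta+k_1\tM^{-1}\Gamma\theta|\le C(1+|F|).
\]
The function $\mathcal V=\int_0^{|\theta|^2}(1-r)^{-\alpha}\dd r$ has the derivative $2k_1\theta\cdot\dot\theta$. Since $k_1^2|\theta|^2\ge\frac12k_1^2-C$, Young's inequality yields
\begin{equation}\label{eq:V}
\dot{\mathcal V}+ck_1^2\le C(1+|F|^2).
\end{equation}
Fix $T<\omega$ and put
\[
Y=\sup_{0\le t\le T}\int_{\max\{0,t-\tau\}}^tk_1^2 ,
\]
which is finite. Let $3\tau\le t\le T$. On $[t-3\tau,t]$,~\eqref{eq:w} and~\eqref{eq:uloc} give
\[
\|\cR\|_{L^2}+\|w\|_{L^1}\le C,\qquad\|w\|_{L^2}^2\le CY .
\]
Thus~\eqref{eq:force} implies, for all $\varepsilon\in(0,1]$,
\[
\int_{t-2\tau}^t|F|^2\le C(\varepsilon^2Y+\varepsilon^{-2}).
\]
By~\eqref{eq:uloc} there is $s\in[t-2\tau,t-\tau]$ with $k_1(s)\le C$, and hence $\mathcal V(s)\le C$. Integrating~\eqref{eq:V} over $[s,t]$, we obtain
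\begin{equation}\label{eq:close}
\mathcal V(t)+c\int_{t-\tau}^tk_1^2\le C(\varepsilon^2Y+\varepsilon^{-2}).
\end{equation}
Together with Step~3 this gives $Y\le C(\varepsilon^2Y+\varepsilon^{-2})$. For small $\varepsilon$ we conclude that $Y\le C$, independently of $T$. Then~\eqref{eq:close} shows that $\mathcal V$ is bounded. Because $\alpha\ge1$, the integral defining $\mathcal V$ diverges as $|\theta|\to1$. Therefore $k_1\le C$. This proves the bounds in (ii) and (iii) on $[0,\omega)$.

\emph{Step 5}: We show existence and (i). As a function of $(t,y,\dot y)$, the load $f+\Gamma u$ is a bounded Carath\'eodory function near $(0,y^0,y^1)$. Multiply it by a cut-off function which equals one near this point, and apply Proposition~\ref{Prop:loc} with small $T$. Since $y$ and $\dot y$ are continuous, this gives a solution of the closed loop on a short interval. Maximal extensions exist by Zorn's lemma.

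Suppose that a maximal solution has $\omega<\infty$. Then $y$ has a limit in $Q$ at $\omega$. In the chart at this limit, $\bz=S_y^{-1}(\dot y,v)$ is bounded in $H$. By~\eqref{eq:weak} and the preceding steps, $\langle\cG(y)\bz,\bb\rangle$ converges as $t\to\omega$ for every $\bb\in\bigcup_kH_k$. Hence $\bz$ has a weak limit at $\omega$, and~\eqref{eq:energy} extends to $t=\omega$ by lower semicontinuity. By Steps~1 and~4 the limiting errors lie strictly inside the funnels. So the local construction can be restarted at $\omega$. The energy inequalities of the two pieces add up, and their concatenation is a solution. This contradicts maximality.

\emph{Step 6}: We show (iv). Let $\alpha>3$ and $\nu\le1$. From now on all constants are independent of $\nu$. Use~\eqref{eq:W} with $s=0$ and $\hat a=a$. The last integral there equals $-\int v\cdot(z\cdot\nabla)(a\zeta)\dd x$ and is at most $C(1+\|v\|^2)$. Gronwall's lemma gives, for every $T>0$,
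\[
\Lambda:=\Lambda(0,T)\le C\exp(CT).
\]
Let $\varrho$ be the minimum of $1-|\theta|^2$ on $[0,T]$, attained at $t$. Choose $\gamma$ with $\max\{\alpha,4\}<\gamma<4\alpha/3$, and put
\[
\kappa=\gamma/4-\max\{1,\gamma-\alpha\}>0 .
\]
We claim that $\Lambda\varrho^\kappa>c_0$ for a sufficiently small constant $c_0>0$. Since $k_1\le\varrho^{-\alpha}$ on $[0,T]$, this implies (iv).

Suppose that $\Lambda\varrho^\kappa\le c_0$. As $\Lambda\ge1$, the number $\varrho$ is then small, and in particular $2\varrho<1-|\theta(0)|^2$. Let $s\in[0,t]$ be minimal such that $t-s\le\varrho^\gamma$ and $1-|\theta|^2\le2\varrho$ on $[s,t]$. Then $s>0$, and hence
\begin{equation}\label{eq:alt}
t-s=\varrho^\gamma\qquad\text{or}\qquad|\theta(t)|^2-|\theta(s)|^2=\varrho .
\end{equation}
On subintervals of $[s,t]$, the right-hand side of~\eqref{eq:theta} is at most
\[
C\Lambda\varrho^{\gamma/4}\le Cc_0\min\{\varrho,\varrho^{\gamma-\alpha}\}.
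\]
Since $k_1\le\varrho^{-\alpha}$, it follows from~\eqref{eq:theta} that the oscillation of $\theta$ on $[s,t]$ is at most $C\varrho^{\gamma-\alpha}$. For small $c_0$ we thus have $\theta(t)\cdot\tM^{-1}\Gamma\theta\ge c$ throughout $[s,t]$. Also, $k_1\ge(2\varrho)^{-\alpha}$ there. Using~\eqref{eq:theta} once more, we get
\[
\begin{aligned}
0\le|\theta(t)|^2-|\theta(s)|^2&\le2\theta(t)\cdot(\theta(t)-\theta(s))\\
&\le-c\varrho^{-\alpha}(t-s)+Cc_0\min\{\varrho,\varrho^{\gamma-\alpha}\}.
\end{aligned}
\]
For small $c_0$ this contradicts both alternatives in~\eqref{eq:alt}. The claim follows, and the proof is complete.
\end{proof}

\section{Failure of BIBO stability}\label{Sec:BIBO}

By Theorem~\ref{Thm:force} the output satisfies $\ddot y=\tM^{-1}(f+\Gamma u)+F$. This is a system of relative degree two, and $F$ is the output of its internal dynamics. The BIBO condition (N4)\,a) of~\cite{BPS20} would require that, for fixed initial data, a bound on $(y,\dot y)$ implies a bound on $F$. We show that this fails as soon as some potential flow $K\eta$ violates the no-slip condition.

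\begin{Prop}\label{Prop:notBIBO}
Assume {\rm(S1)--(S3)} with $f=0$, $g=0$ and $\Gamma=I$. Let $q^0\in Q$ and $\eta\in\R^m$ be such that $K\eta\ne a\eta$ somewhere on $\partial\Omega_{q^0}$. Then for all small $T>0$ there is a Leray--Hopf solution on $[0,T]$, with constant input and initial data $(q^0,0,0)$, such that $y$, $\dot y$ and $\|v\|$ are bounded uniformly in $T$, whereas $\|F\|_{L^\infty(0,T)}\to\infty$ as $T\to0$.
\end{Prop}

\begin{proof}
Normalize $\eta$ so that $|\tM(q^0)\eta|=1$. Take the solution from Proposition~\ref{Prop:loc} with $w=u=\tM(q^0)\eta/T$. The uniform bounds hold, and $y=q^0+O(T)$.

Suppose that $F$ stays bounded along a sequence $T\to0$. Then $\dot y(t)=(t/T)\eta+O(T)$. From $w=\tM(\ddot y-F)$ and $v=K\dot y+\PP v$ we obtain
\[
\int_0^Tw\cdot\dot y=\tfrac12(\tM\dot y\cdot\dot y)(T)+O(T)\le\cE(T)+O(T).
\]
Hence~\eqref{eq:energy} gives $\int_0^T\|Dv\|^2=O(T)$. So there are times $t_T\in[T/2,T]$ at which $(\dot y,v)$ lies in $V_y$ and has bounded norm. In the chart at $q^0$, a subsequence converges weakly to some $(\kappa\eta,v_*)\in V_{q^0}$ with $\kappa\in[\frac12,1]$.

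If $\psi$ is smooth, solenoidal and compactly supported in $\Omega_{q^0}$, then $(0,\psi)$ is a test pair near $q^0$. By~\eqref{eq:weak}, $\int v(t_T)\cdot\psi\dd x=O(T)$. Thus $\PP v_*=0$, that is, $v_*=\kappa K\eta$. But $v_*=\kappa a\eta$ on the boundary, which contradicts the assumption.
\end{proof}

For instance, consider a ball which spins about a fixed axis through its centre in a fixed container. Then $m=1$, and on the boundary $a$ is tangential and not identically zero. Hence $K=0$ and Proposition~\ref{Prop:notBIBO} applies. By Example~\ref{Ex:rigid}, Theorem~\ref{Thm:main} applies to the same system.

\section{Conclusion}\label{Sec:concl}

We have addressed the question from~\cite{BPS20} about nonlinear PDEs with unbounded observation in the case of the three-dimensional Navier--Stokes equations. For fully actuated systems, bounded smooth fluid domains and collision-free funnels, the standard controller achieves the prescribed performance with a bounded input along every Leray--Hopf solution. BIBO stability fails in general. Its role is taken by the energy bound~\eqref{eq:uloc} and the $L^2$ estimate of Theorem~\ref{Thm:force}.

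Some questions remain open. Our proof uses the Poincar\'e inequality and bounds on all components of $\dot y$, so it does not cover exterior domains or unactuated bodies. We also do not know whether the input can be bounded uniformly in the viscosity for $\alpha=1$, or uniformly in both time and viscosity for some $\alpha$.

\end{document}
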